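\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Ob}{\mathcal{O}}
\newcommand{\Cand}{\mathcal{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\Regret}{\mathbf{Regret}}
\newcommand{\tr}{\operatorname{tr}}

\title{Crossed Random Effects Give Polylogarithmic Regret\\ in Mixed-Effects Bandits for Mobile Health}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the mobile health bandit of Huch et al., participants are recruited over $K$ stages, the baseline reward is unmodeled, and the $d$-dimensional treatment effect is a user effect plus a time effect. Their RoME algorithm has regret $\tilde O(d^{3/2}\sqrt K)$, provided its own Gram matrix grows at a prescribed rate. We remove that condition and show that randomness in the effects changes the rate. For arbitrary exogenous contexts, one polynomial-time algorithm has regret $\tilde O(\sqrt{dK})$ for fixed effects, $\tilde O(K^{1/3})$ when either the user or the time intercepts are random, and polylogarithmic in $K$ when both have a Gaussian component. With a single treatment, one random family already gives $O(d\log^2K)$, which is optimal up to a constant. The exponents $1/2$ and $1/3$ are also optimal. For contexts that react to the history, a variant has regret $O(d\sqrt{K\log K})$, and we show that order $\sqrt K$ is then unavoidable.
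\end{abstract}

\section{Introduction}

A mobile health (mHealth) trial decides, many times for each participant, whether to send a prompt and which one to send. The benefit of a prompt differs between people and changes during follow-up. It must also be separated from a baseline outcome that is hard to model.

\citet{huch2024} capture these features in a contextual bandit with a control arm, $q$ treatments, and one new participant at each of $K$ stages. The effect of a treatment is linear in $d$ features. Its coefficient is the sum of a shared term, a random effect for the user and a random effect for the time point. Their Theorem~1 bounds the stage-averaged regret of the RoME algorithm, with high probability, by
\begin{equation}\label{eq:rome}
O\Big[d\sqrt{K\log (K)\log(K^2d)}\,\big\{\sqrt d+\log^{1/4}(K)\big\}\Big].
\end{equation}
The theorem relies on two conditions on the Gram matrix that the algorithm itself generates. Their Assumption~8 limits the regularization bias. Their Assumption~9 requires the precision for user $i$ at time $t$ to grow like $\min(i,t)$ in every direction. The authors ask for more primitive conditions and caution that these two may fail when $q>1$.

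A $\sqrt K$ rate is natural if the effects are unknown constants. In a mixed model they are random, and we show that this permits exponentially smaller regret with no eigenvalue condition. The reason is that an arm which nearly wins at many decision points must win outright at many others, once the user and time effects vary independently. The outright wins then supply the data needed to settle the close calls. Our algorithm, CREST (\textbf{Cr}ossed \textbf{E}ffects \textbf{S}creening and \textbf{T}esting), exploits this by
\begin{enumerate}
\item screening the arms with a coarse, deliberately perturbed pilot estimate,
\item choosing greedily among the survivors, using a regression fitted only where a single arm survived, and
\item testing whether those data cover the close calls, and exploring further only if they do not.
\end{enumerate}
Our contributions are (a) the regret bounds in Table~\ref{tab:rates}, which CREST attains without being told which row applies, (b) the spectral comparison for crossed designs on which the polylogarithmic bound rests, and (c) lower bounds that match the rates and show why each distributional hypothesis is needed.

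\begin{table}[h]
\centering
\begin{tabular}{lcc}
\toprule
Gaussian random intercepts & One treatment & Two treatments\\
\midrule
None & $\tilde\Theta(\sqrt{dK})$ & $\tilde\Theta(\sqrt{dK})$\\
Users only, or times only & $\Theta(d\log^2K)$ & $\tilde\Theta(d^{2/3}K^{1/3})$\\
Users and times & $\Theta(d\log^2K)$ & $O(d\log^6K)$\\
\bottomrule
\end{tabular}
\caption{Optimal expected regret with exogenous contexts, for $d\ge3$ and $K\ge Cd^3$. Theorem~\ref{thm:main} gives upper bounds for any number of treatments.}
\label{tab:rates}
\end{table}

\section{Related Work}

The closest work is \citet{huch2024}, whose model and regret we adopt. It builds on the action-centered bandit of \citet{greenewald2017} and the pooling method of \citet{tomkins2021}. We know of no later improvement of \eqref{eq:rome} for this model.

Stacking all effects gives a linear bandit with $2Kd$ parameters and about $K^2/2$ rounds, to which general methods can be adapted. These include layered elimination for oblivious contexts \citep{auer2002,chu2011,li2019} and reductions to online regression for adaptive contexts \citep{foster2020,foster2020b}. \citet{jin2026} determines the minimax regret for adaptive contexts up to logarithms, using exponential-time algorithms. All of these worst-case guarantees give at best $\sqrt K$ here. The Bayes regret bounds for hierarchical models in \citet{hong2022} and \citet{aouali2023} also have square-root order.

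Logarithmic Bayes regret is known for a fixed set of arms and a parameter of fixed dimension \citep{lai1987,atsidakou2023}. With changing contexts, logarithmic regret follows from i.i.d.\ contexts that satisfy margin and eigenvalue conditions \citep{goldenshluger2013,bastani2021}. Smoothed analysis obtains free exploration from an independent perturbation of every context \citep{kannan2018,raghavan2020}. In our setting the contexts may be deterministic and degenerate. The only randomness we can use consists of $2Kq$ unobserved intercepts, which are shared among all the decisions and are part of the parameter being learned.

We borrow several tools. Screening by a forced-sample estimate before choosing with a finer one is due to \citet{goldenshluger2013}. Our fallback is the layered scheme of \citet{auer2002} and \citet{chu2011}, and that scheme alone would give parts (i) and (ii) of Theorem~\ref{thm:main}. We use the matrix Chernoff method of \citet{tropp2012} and the dyadic decomposition behind the Rademacher--Menshov inequality. Matrix concentration for Schur complements also appears, for another purpose, in Laplacian solvers \citep{kyng2016}. The main new results are Theorem~\ref{thm:main}(iii), Theorem~\ref{thm:single} and the separations in Theorem~\ref{thm:lower}.

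\section{Setting}

\subsection{Problem Statement}

A decision point $e=(i,t)$ consists of a user $i$ and a time $t$ since enrollment. It takes place in stage $i+t-1$. Let $\Ob_k$ be the set of decision points in the first $k$ stages. The $k$ points of stage $k$ have distinct users and distinct times.

At $e$, the context reveals features $x_{e,1},\dots,x_{e,q}\in\R^d$. The algorithm selects a treatment $\bar A_e\in\{1,\dots,q\}$ and a probability $p_e\in[p_-,p_+]$. Here $p_-=1-\pi_{\max}$ and $p_+=1-\pi_{\min}$, where $0<\pi_{\min}<\pi_{\max}<1$ are the prescribed limits on the probability of the control arm. The action $A_e$ is $\bar A_e$ with probability $p_e$ and $0$ otherwise. The reward is
\[
R_e=g_e+\Delta_e(A_e)+\epsilon_e(A_e),\qquad \Delta_e(a)=x_{e,a}^\top(u_i+v_t),\qquad x_{e,0}=0 .
\]
The baseline $g_e$ is unknown and is fixed before the algorithm acts at $e$. In the notation of \citet{huch2024}, $u_i=\theta^{\rm shared}+\theta_i^{\rm user}$ and $v_t=\theta_t^{\rm time}$. Their regret is
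\[
\Regret_K=\sum_{k=1}^K\frac1k\sum_{e\in\Ob_k\setminus\Ob_{k-1}}r_e,\qquad
r_e=\max_{a\ge1,\ p\in\{p_-,p_+\}}p\,\Delta_e(a)-p_e\Delta_e(\bar A_e)\ \ge 0.
\]
Stack the effects as $\theta=(u_1,\dots,u_K,v_1,\dots,v_K)\in\R^{2Kd}$. Let $\phi_{e,a}$ hold $x_{e,a}$ in the blocks of $u_i$ and $v_t$ and zeros elsewhere, so that $\Delta_e(a)=\phi_{e,a}^\top\theta$. The constants $B\ge1\ge\tau>0$ below are known.

\begin{assumption}\label{as:bounded}
$\|x_{e,a}\|\le1$ and $|g_e|\le B$. Each $\epsilon_e(a)$ is centered and $B$-sub-Gaussian given the effects, the history, the current context and baseline, and the algorithm's random draws.
\end{assumption}

\begin{assumption}[Exogeneity]\label{as:exo}
The \emph{environment}, consisting of all contexts, baselines and effects, is drawn before the study. Given the environment, the vectors $\epsilon_e=(\epsilon_e(a))_{a=0}^q$ are independent across $e$, with centered $B$-sub-Gaussian entries and with laws that depend only on the contexts and baselines. Given the contexts, $\exp(\|u_i\|^2/B^2)$ and $\exp(\|v_t\|^2/B^2)$ have expectation at most $3$.
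\end{assumption}

The law of the environment is otherwise arbitrary and unknown. In particular, any deterministic array of contexts and any deterministic effects of norm at most $B$ are allowed.

\begin{definition}[Random intercepts]\label{def:random}
Suppose there are vectors $b_1,\dots,b_q\in\R^d$ of norm at most $B$ with $x_{e,a}^\top b_{a'}=\one\{a=a'\}$ for all $e,a,a'$. The user family is \emph{diffuse} if
\[
u_i=\bar u_i+\sum_{a=1}^q\xi_{i,a}b_a,
\]
where the $\xi_{i,a}$ have densities bounded by $1/\tau$ and are independent of each other and of all remaining ingredients of the environment, including the $\bar u_i$. It is \emph{Gaussian} if moreover $\xi_{i,a}\sim N(0,\tau^2)$. The same terms apply to the time family, with $v_t=\bar v_t+\sum_a\zeta_{t,a}b_a$.
\end{definition}

The vectors $b_a$ exist whenever each treatment has its own intercept, and their existence implies $q\le d$. The remainders $\bar u_i,\bar v_t$ may contain trends, network dependence and dependence on the contexts. Intercepts with a larger Gaussian variance qualify, since the excess can be moved into the remainder.

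\subsection{Pseudo-Reward}

Let $\tilde\pi=\min(\pi_{\min},1-\pi_{\max},\pi_{\max}-\pi_{\min})$. We randomize by drawing $U_e$ uniformly from $[0,1]$ and treating when $U_e\le p_e$. Our estimate of the differential reward is
\begin{equation}\label{eq:pseudo}
Y_e=\tilde\pi^{-1}\big(\one\{U_e\le\tilde\pi\}-\one\{U_e>1-\tilde\pi\}\big)R_e .
\end{equation}
As with action centering \citep{greenewald2017}, $Y_e$ is unbiased for $\Delta_e(\bar A_e)$ whatever the baseline. It uses only those draws for which every admissible $p_e$ leads to the same action, so it does not depend on $p_e$.

\section{Algorithm Components}

For a confidence level $\delta\in(0,1)$, put
\[
\Lambda=10\log\frac{4Kdq}{\delta},\quad \beta=\frac{9B\Lambda}{\tilde\pi},\quad \lambda_0=\frac1{8B^2Kd\Lambda},\quad
w=\frac{\tau}{4\sqrt\Lambda},\quad \alpha_0=\frac w9,\quad h=\frac{\alpha_0}{\sqrt{2\Lambda}} .
\]
All ties are broken by a fixed rule.

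\subsection{Screening with a Perturbed Pilot}

A \emph{screen of precision $\alpha$} keeps a ridge regression on its own data, with Gram matrix $M=\lambda_0I+\sum\psi\psi^\top$. It is offered a list of options with features $\psi\in\R^{2Kd}$. If some option has $\beta\|\psi\|_{M^{-1}}>\alpha$, the screen \emph{requests} one such option, which is played and added to its data. Otherwise it returns the options whose estimated means are within $4\alpha$ of the largest.

The \emph{pilot} is a screen of precision $\alpha_0$ that is offered $\phi_{e,1},\dots,\phi_{e,q}$. At the start we draw independent vectors $Z_1,\dots,Z_K\sim N(0,h^2I_d)$. When the pilot requests arm $a$ at $e=(i,t)$, it receives
\begin{equation}\label{eq:dither}
Y_e+\tilde\pi^{-1}\one\{U_e\le\tilde\pi\}\,x_{e,a}^\top Z_t .
\end{equation}
This is exactly the pseudo-reward that would arise if $v_t$ were $v_t+Z_t$. The perturbation is too small to spoil the screening, but it keeps the intercepts random after we condition on the pilot's output.

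If the pilot makes no request, we call $e$ \emph{ordinary} and write $\Cand_e$ for the returned set of arms. If also $|\Cand_e|=1$, we call $e$ \emph{clear}. When $q=1$ we use no pilot and declare every point clear.

\subsection{Estimation from Clear Decisions}

Let $\lambda=1$ if $q=1$ and $\lambda=q\Lambda$ otherwise. With $\phi_f=\phi_{f,\bar A_f}$, the estimate used in stage $k$ is
\[
\hat\theta_k=V_k^{-1}\sum_{f\in\Ob_{k-1}\text{ clear}}\phi_fY_f,\qquad
V_k=\lambda I+\sum_{f\in\Ob_{k-1}\text{ clear}}\phi_f\phi_f^\top .
\]
The pilot alone determines the arm at a clear point. Hence the design of this regression does not depend on its own noise.

\subsection{Coverage Test}

The directions in which $\hat\theta_k$ is asked to predict are recorded in
\[
N_k=\sum_{e\in\Ob_k\text{ ordinary}}\ \sum_{a\in\Cand_e}\phi_{e,a}\phi_{e,a}^\top ,\qquad N_0=0.
\]
We rely on $\hat\theta_k$ for as long as $N_{k-1}\preceq300V_k$. This compares two observed matrices and does not require either to be well conditioned.

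\section{The CREST Algorithm}

\subsection{Algorithm Description}

Algorithm~\ref{alg:crest} combines the three components. Its fallback mode uses initially empty screens of precisions $2^{-1},\dots,2^{-L}$, where $L=\lceil\log_2(2K)\rceil$. The running time is polynomial in $K$, $d$ and $q$.

\begin{algorithm}[ht]
\caption{CREST}\label{alg:crest}
\begin{algorithmic}
\STATE Start in greedy mode if $q\le d$, and in fallback mode otherwise
\FOR{$k=1,\dots,K$}
\STATE If in greedy mode and $N_{k-1}\not\preceq300V_k$, move permanently to fallback mode
\FOR{each decision point $e$ of stage $k$}
\IF{in fallback mode}
\STATE Offer the $2q$ options $(a,p)$, $p\in\{p_-,p_+\}$, with features $p\phi_{e,a}$, to the coarsest screen
\STATE Pass the options returned by each screen to the next finer screen
\STATE At the first request, play that option and give $p_eY_e$ to that screen only
\STATE If there is no request, play any option returned by the last screen
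\ELSIF{the pilot requests an arm $a$}
\STATE Play $(a,p_-)$ and give \eqref{eq:dither} to the pilot
\ELSE
\STATE Play the pair $(a,p)\in\Cand_e\times\{p_-,p_+\}$ that maximizes $p\,\phi_{e,a}^\top\hat\theta_k$
\STATE If $e$ is clear, store $(\phi_e,Y_e)$ for the main regression
\ENDIF
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound}

Throughout, $C$ and $c$ denote positive constants that depend only on $B$, $\tau$ and $\tilde\pi$. Expectations include the randomness of the effects.

\begin{theorem}\label{thm:main}
Under Assumptions~\ref{as:bounded} and~\ref{as:exo}, CREST satisfies the following.
\begin{enumerate}
\item[(i)] With probability at least $1-\delta$, $\Regret_K\le C\sqrt{dK}\,\Lambda^{5/2}$.
\item[(ii)] If either family is diffuse, $\EE\,\Regret_K\le Cq^{1/3}d^{2/3}K^{1/3}\Lambda^{10/3}$.
\item[(iii)] If both families are Gaussian, $\EE\,\Regret_K\le Cq^2d\,\Lambda^6$.
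\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:single}
Under Assumptions~\ref{as:bounded} and~\ref{as:exo}, if $q=1$ and either family is diffuse, CREST satisfies $\EE\,\Regret_K\le Cd\log^2(2K)$.
\end{theorem}

Neither theorem uses Assumptions 7--9 of \citet{huch2024}. In their place we require Assumption~\ref{as:exo} and Definition~\ref{def:random}, which concern the data and not the behavior of an algorithm. The Heterogeneous Users and Nonlinear simulations of that paper have one treatment, i.i.d.\ contexts and Gaussian user effects. After the features are rescaled, both fall under Theorem~\ref{thm:single}.

The proofs are in Appendix~\ref{app:regret}. The main step for part (iii) is Lemma~\ref{lem:crossed}, which shows that the coverage test is unlikely ever to fail. Whether an arm wins at $(i,t)$ is strongly correlated along each row and column of the array, so the terms of the Gram matrix are far from independent. We split that matrix into its user blocks and their Schur complement. Given the user intercepts, each block is a sum of independent terms indexed by time. Given the time intercepts, the Schur complement is a sum of independent terms indexed by user. Each random family thus controls one half of the matrix.

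Two further steps complete the argument. Lemma~\ref{lem:errors} shows that passing the test bounds the total squared prediction error, including the ridge bias, by $\tilde O(Kd)$. Lemma~\ref{lem:ties} shows that expected regret is of the order of the \emph{squared} error, although the error and the gap depend on the same intercept.

\citet{huch2024} do not assume exogeneity. The next result covers that generality and improves \eqref{eq:rome} by a factor of at least $\sqrt{d\log K}$ for bounded effects. It adapts the log-determinant rule of \citet{foster2020b}, and we do not claim that its dependence on $d$ and $q$ is optimal.

\begin{prop}\label{prop:adaptive}
Suppose Assumption~\ref{as:bounded} holds and $\|u_i\|,\|v_t\|\le B$. Contexts and baselines may depend on the effects and the whole history. With probability at least $1-\delta$, the algorithm of Appendix~\ref{app:adaptive} satisfies
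\[
\Regret_K\le C\sqrt{\min(q,d)\,K\,\{d\log(2K)+\log(4/\delta)\}} .
\]
\end{prop}

\section{Lower Bounds}

\begin{theorem}\label{thm:lower}
Let $\tau=1/2$, let $B$ be a sufficiently large absolute constant, and let $K\ge Cd^3$. In each case below there is a random instance, with zero baseline and independent $N(0,1)$ errors, on which every algorithm has the stated regret, even if it knows the law of the instance. Instances (a)--(d) satisfy Assumptions~\ref{as:bounded} and~\ref{as:exo}.
\begin{enumerate}
\item[(a)] For any $q$ and $d$, with effects of norm at most $1$: $\EE\,\Regret_K\ge c\sqrt{dK}$.
\item[(b)] For $q=2$ and $d\ge3$, with either chosen family Gaussian: $\EE\,\Regret_K\ge c\,d^{2/3}K^{1/3}$.
\item[(c)] For $q=2$ and $d=3$, with both families diffuse: $\EE\,\Regret_K\ge cK^{1/5}$.
\item[(d)] For $q=1$ and $d\ge2$, with both families Gaussian: $\EE\,\Regret_K\ge c\,d\log^2K$.
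\item[(e)] For $q=1$ and $d=2$, with independent Gaussian effects and contexts that depend on past rewards: $\EE\,\Regret_K\ge c\sqrt K$.
\end{enumerate}
\end{theorem}

Parts (a) and (b) match Theorem~\ref{thm:main}(i) and (ii) up to powers of $\Lambda$. Part (d) matches Theorem~\ref{thm:single} up to a constant. Parts (b), (c) and (e) show that Theorem~\ref{thm:main}(iii) fails if we drop one random family, weaken Gaussian to diffuse, or allow arbitrary adaptive contexts. The proof is in Appendix~\ref{app:lower}.

\section{Discussion}

Crossed random effects increase the number of parameters, but they also make close calls rare and supply the data for resolving them. With one treatment, the required randomization against the control arm already supplies those data, and one random family suffices. With several treatments, a neglected arm can slowly overtake the leader. Detecting this costs $K^{1/3}$ unless the second family is random too.

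Our guarantees are for new algorithms and not for the Thompson sampler in RoME. We have not determined the optimal power of $\log K$ when $q\ge2$. Exogeneity excludes contexts, such as recent step counts, that respond to earlier prompts. Theorem~\ref{thm:lower}(e) shows that some restriction is necessary, but its context rule uses the data of all participants. It is open whether fast rates survive when each context depends only on that participant's own history.

\appendix

\section{Regret Bound}\label{app:regret}

\subsection{Preliminaries}

Assumptions~\ref{as:bounded} and~\ref{as:exo} are in force throughout this appendix. Let $T_n=\sum_{e\in\Ob_n}r_e$. Summation by parts gives
\begin{equation}\label{eq:abel}
\Regret_K=\frac{T_K}{K}+\sum_{n<K}\frac{T_n}{n(n+1)} .
\end{equation}
Let $\Theta$ be the largest of $B$, the $\|u_i\|$ and the $\|v_t\|$. Then $|\Delta_e(a)|\le2\Theta$ and $r_e\le4\Theta$. Markov's and Jensen's inequalities give
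\[
\Pr(\Theta>B\sqrt\Lambda)\le6K\eu^{-\Lambda},\qquad \EE\Theta^2\le B^2\log(9K)\le B^2\Lambda .
\]
Call an event \emph{likely} if it fails with probability at most $30qdK^3\eu^{-\Lambda}$. Two likely events hold together with probability at least $1-\delta K^{-6}$. By Cauchy--Schwarz, their failure contributes at most $4B\sqrt\Lambda$ to $\EE T_n$.

\begin{lemma}\label{lem:pseudo}
Fix the environment and an arm $\bar A_e=a$. The noise $\eta_e=Y_e-\Delta_e(a)$ is centered and $(5\Theta/\tilde\pi)$-sub-Gaussian, with variance at most $C\{1+\Delta_e(a)^2\}$. If $Z_t$ is also fixed and $|x_{e,a}^\top Z_t|\le1$, then \eqref{eq:dither} has mean $\Delta_e(a)+x_{e,a}^\top Z_t$ and the same sub-Gaussian parameter.
\end{lemma}

\begin{proof}
Since $\tilde\pi\le p_e\le1-\tilde\pi$,
\begin{equation}\label{eq:expand}
\tilde\pi Y_e=\one\{U_e\le\tilde\pi\}\{g_e+\Delta_e(a)+\epsilon_e(a)\}-\one\{U_e>1-\tilde\pi\}\{g_e+\epsilon_e(0)\}.
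\end{equation}
The mean and variance follow. Given $U_e$, the error terms in \eqref{eq:expand} are centered and $B$-sub-Gaussian. The other terms total at most $4\Theta$ in absolute value, even with the perturbation. Hoeffding's lemma gives the parameter $(B^2+16\Theta^2)^{1/2}/\tilde\pi\le5\Theta/\tilde\pi$.
\end{proof}

\paragraph{Independent copies.}
Each outcome goes to at most one recipient: the pilot, a fallback screen or the main regression. The recipient and the arm are chosen before $(U_e,\epsilon_e)$ is used. We may therefore give each recipient its own copy of the array $(U_e,\epsilon_e)_{e\in\Ob_K}$, independent given the environment, without changing the law of the regret. We also let the pilot run on all of $\Ob_K$ with its copy, ignoring its output in fallback mode.

The pilot's requests depend only on the contexts. Let $\F$ be generated by the environment with all its ingredients, the $Z_t$ and the pilot's copy. The sets $\Cand_e$, the matrices $V_k,N_k$ and the switching stage are $\F$-measurable. The offers to a fallback screen, and its requests, are determined by $\F$ and the copies of the coarser screens.

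\subsection{Confidence Bounds for the Screens}

\begin{lemma}\label{lem:screen}
A screen of precision $\alpha\le1$ makes at most $Cnd\Lambda^3/\alpha^2$ requests in $\Ob_n$. Moreover, there is a likely event $E$ on which $\Theta\le B\sqrt\Lambda$, every estimate used by the pilot to return a set is within $2\alpha_0$ of $\Delta_e(a)$, and every estimate so used by a fallback screen of precision $\alpha$ is within $\alpha$ of $p\Delta_e(a)$.
\end{lemma}

\begin{proof}
Each request multiplies $\det M$ by at least $1+\alpha^2/\beta^2$. Features from $\Ob_n$ lie in a subspace of dimension $2nd$ and have squared norm at most $2$. So $\log\det M$ grows by at most $2nd\log(1+2n^2/\lambda_0)\le Cnd\Lambda$. This proves the first claim.

Outside an event of probability $(6K+2qK^2+2dK)\eu^{-\Lambda}$, we have $\Theta\le B\sqrt\Lambda$, all $|x_{e,a}^\top Z_t|\le\alpha_0$, and all $\|Z_t\|\le\sqrt d$. The parameter $\theta'$ targeted by a screen is $\theta$ or its perturbed version, so $\lambda_0\|\theta'\|^2\le1$. The ridge bias at $\psi$ is then at most $\|\psi\|_{M^{-1}}$.

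Condition on the environment, the $Z_t$ and all copies except that of the given screen. Its offers and design are then fixed. By Lemma~\ref{lem:pseudo}, the noise in its estimate at $\psi$ is sub-Gaussian with parameter $(5B\sqrt\Lambda/\tilde\pi)\|\psi\|_{M^{-1}}$. Since $1+5\sqrt2B\Lambda/\tilde\pi\le\beta$, the total error exceeds $\beta\|\psi\|_{M^{-1}}$ with probability at most $2\eu^{-\Lambda}$. A union bound over at most $3K$ screens and $2qK^2$ options finishes the proof.
\end{proof}

On $E$, each screen retains a best option. An option returned by a fallback screen of precision $\alpha$ has regret at most $6\alpha$. For $q\ge2$, define the margin
\[
m_e(a)=\Delta_e(a)-\max_{a'\ge1,\ a'\ne a}\Delta_e(a').
\]
Since $8\alpha_0<w$, on $E$ every ordinary point satisfies
\begin{equation}\label{eq:sandwich}
a\in\Cand_e\ \Rightarrow\ m_e(a)\ge-w,\qquad\qquad m_e(a)\ge w\ \Rightarrow\ \Cand_e=\{a\}.
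\end{equation}

\subsection{Comparison of Near Wins and Clear Wins}

\begin{lemma}\label{lem:shift}
Let $\xi_1,\dots,\xi_K$ be independent $N(0,\tau^2)$ variables. Let $Q_j(\cdot)$ be measurable functions into symmetric $m\times m$ matrices with $0\preceq Q_j\preceq I$. With probability at least $1-2m\eu^{-\Lambda}$,
\[
\sum_jQ_j(\xi_j+2w)\preceq11\Big\{\sum_jQ_j(\xi_j)+\Lambda I\Big\}.
\]
\end{lemma}

\begin{proof}
We use two facts from \citet[Corollary 3.3 and Lemma 5.8]{tropp2012}. For fixed symmetric $H$ and random symmetric $X$, $\EE\tr\exp(H+X)\le\tr\exp(H+\log\EE\eu^X)$. If $0\preceq X\preceq I$ and $\sigma\in\R$, then $\EE\eu^{\sigma X}\preceq I+(\eu^\sigma-1)\EE X$, and hence $\log\EE\eu^{\sigma X}\preceq(\eu^\sigma-1)\EE X$. For a sum $S$ of independent matrices between $0$ and $I$, they give $\EE\tr\exp\{\sigma S-(\eu^\sigma-1)\EE S\}\le m$.

Let $S=\sum_jQ_j(\xi_j)$ and $S'=\sum_jQ_j(\xi_j+2w)$. Markov's inequality with $\sigma=1$ and $\sigma=-1$ shows that, with probability at least $1-2m\eu^{-\Lambda}$,
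\[
S'\preceq(\eu-1)\EE S'+\Lambda I,\qquad (1-\eu^{-1})\EE S\preceq S+\Lambda I .
\]
The density ratio of $N(2w,\tau^2)$ to $N(0,\tau^2)$ is at most $\eu$ on $(-\infty,2\tau\sqrt\Lambda]$. The former law gives the complement mass at most $\eu^{-\Lambda}\le1/K$. Therefore $\EE S'\preceq\eu\,\EE S+I$. Combining the three inequalities gives $S'\preceq\eu^2(S+\Lambda I)+(\eu-1+\Lambda)I\preceq11(S+\Lambda I)$.
\end{proof}

Let $\mathcal P$ be the set of points requested by the pilot, and define
\[
H_{k,a}(s)=\sum_{e\in\Ob_k\setminus\mathcal P}\one\{m_e(a)\ge s\}\,\phi_{e,a}\phi_{e,a}^\top .
\]

\begin{lemma}\label{lem:crossed}
If $q\ge2$ and both families are Gaussian, it is likely that
\[
H_{k,a}(-w)\preceq300\{H_{k,a}(w)+\Lambda I\}\qquad\text{for all }k\le K,\ 1\le a\le q.
\]
On the intersection of this event with $E$, CREST never leaves greedy mode.
\end{lemma}

\begin{proof}
Fix $k$ and $a$. Condition on all ingredients of the environment except $\xi_i=\xi_{i,a}$ and $\zeta_t=\zeta_{t,a}$ for $i,t\le K$. Then $\mathcal P$ is fixed, and $m_{(i,t)}(a)=c_{it}+\xi_i+\zeta_t$ for fixed numbers $c_{it}$. Put $x_{it}=x_{(i,t),a}$ on $\Ob_k\setminus\mathcal P$. At other pairs $(i,t)$, set $x_{it}=0$ and $c_{it}=0$. For $y,z\in\R^{Kd}$ define the positive semidefinite quadratic forms
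\[
F_\pm(y,z)=\sum_{i,t}\one\{c_{it}+\xi_i+\zeta_t\ge\pm w\}\{x_{it}^\top(y_i+z_t)\}^2+\Lambda\|y\|^2 .
\]
Note that $F_+\le F_-$.

\emph{User blocks.} Condition on $(\xi_i)$. For each $i$, apply Lemma~\ref{lem:shift} to $(\zeta_t)$ and the $d\times d$ matrices $\one\{c_{it}+\xi_i+\zeta_t\ge w\}x_{it}x_{it}^\top$. With probability at least $1-2Kd\eu^{-\Lambda}$,
\begin{equation}\label{eq:blocks}
F_-(y,0)\le12F_+(y,0)\qquad\text{for all }y .
\end{equation}

\emph{Schur complement.} Condition instead on $(\zeta_t)$. Let $Q_i(\xi)$ be the $Kd\times Kd$ matrix of the quadratic form
\[
z\mapsto\min_{y_i\in\R^d}\Big[\sum_t\one\{c_{it}+\xi+\zeta_t\ge w\}\{x_{it}^\top(y_i+z_t)\}^2+\Lambda\|y_i\|^2\Big].
\]
Each $z_t$ occurs in only one term, so taking $y_i=0$ shows that $0\preceq Q_i\preceq I$. Minimization over $y$ separates by user. Hence $\min_yF_+(y,z)$ has matrix $\sum_iQ_i(\xi_i)$, and $\min_yF_-(y,z)$ has matrix $\sum_iQ_i(\xi_i+2w)$. By Lemma~\ref{lem:shift}, with probability at least $1-2Kd\eu^{-\Lambda}$,
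\begin{equation}\label{eq:schur}
\min_{y'}F_-(y',z)\le11\{F_+(y,z)+\Lambda\|z\|^2\}\qquad\text{for all }y,z .
\end{equation}

\emph{Combination.} Given $(y,z)$, let $y'$ minimize $F_-(\cdot,z)$. Then
\begin{align*}
F_-(y,z)&=F_-(y',z)+F_-(y-y',0)\\
&\le F_-(y',z)+24\{F_+(y,z)+F_+(y',z)\}\\
&\le25F_-(y',z)+24F_+(y,z)\\
&\le299\{F_+(y,z)+\Lambda\|z\|^2\}.
\end{align*}
The first line is the first-order condition for $y'$. The second uses \eqref{eq:blocks} and $(y-y',0)=(y,z)-(y',z)$. The third uses $F_+\le F_-$, and the last uses \eqref{eq:schur}. This gives the matrix inequality. Over all $k$ and $a$, the failure probability is at most $4qdK^2\eu^{-\Lambda}$.

Finally, $q\le d$, so CREST starts in greedy mode. If stage $k$ is greedy, then \eqref{eq:sandwich} and $\lambda=q\Lambda$ give
\[
N_k\preceq\sum_aH_{k,a}(-w)\preceq300\Big\{\sum_aH_{k,a}(w)+\lambda I\Big\}\preceq300V_{k+1}.
\]
So stage $k+1$ is greedy as well.
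\end{proof}

\subsection{Estimation Errors}

We have the decomposition
\begin{equation}\label{eq:decomp}
\hat\theta_k-\theta=-\lambda V_k^{-1}\theta+V_k^{-1}\sum_{f\in\Ob_{k-1}\text{ clear}}\phi_f\eta_f .
\end{equation}
Let $\theta^{(n)}$ be $\theta$ with the effects of users and times beyond $n$ set to zero, so that $\|\theta^{(n)}\|^2\le2n\Theta^2$. We write $\sum^{(n)}$ for the sum over greedy stages $k\le n$, ordinary points $e$ of stage $k$, and arms $a\in\Cand_e$.

\begin{lemma}\label{lem:errors}
On every sample path,
\[
{\sum}^{(n)}\|\phi_{e,a}\|_{V_k^{-1}}^2\le606\,nd\log(1+2n),\qquad
{\sum}^{(n)}(\lambda\phi_{e,a}^\top V_k^{-1}\theta)^2\le302\,\lambda\|\theta^{(n)}\|^2\log_2^2(2n).
\]
If $q=1$, the second sum is at most $3\|\theta^{(n)}\|^2$.
\end{lemma}

\begin{proof}
Let $n'$ be the last greedy stage not exceeding $n$, and let $D_k=N_k-N_{k-1}$. Different points of one stage have features with disjoint supports, so $D_k\preceq2qI\preceq2\lambda I$. For $k\le n'$, the coverage test therefore gives
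\begin{equation}\label{eq:cover}
N_k\preceq302V_k .
\end{equation}
By \eqref{eq:cover} and concavity of $\log\det$, the first sum is
\[
\sum_{k\le n'}\tr(V_k^{-1}D_k)\le303\sum_{k\le n'}\tr\{(\lambda I+N_k)^{-1}D_k\}\le303\log\det(I+N_{n'}/\lambda).
\]
The matrix $N_{n'}/\lambda$ has rank at most $2nd$ and norm at most $2n$, which proves the first bound.

For $k\le n$, the matrix $V_k$ preserves the coordinate subspace of the first $n$ users and times. So we may replace $\theta$ by $\vartheta=\theta^{(n)}$. For $k\le n'$ put $y_k=\lambda V_k^{-1}\vartheta$ and $J_k=\|y_k\|_{V_k}^2\le\lambda\|\vartheta\|^2$. For $k>n'$ put $y_k=0$ and $J_k=0$. The second sum is $\sum_{k\le n'}\|y_k\|_{D_k}^2$. For $k\le l\le n'$ we have $y_k^\top V_ky_l=J_l$ and $\|y_l\|_{V_k}^2\le J_l$, so
\begin{equation}\label{eq:energy}
\|y_k-y_l\|_{V_k}^2\le J_k-J_l .
\end{equation}
This also holds, trivially, for $k\le n'<l$.

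Choose $\ell$ with $2^{\ell-1}\le n'<2^\ell$, and round $k$ up to $k_j=2^j\lceil k/2^j\rceil$. Then $y_k=\sum_{j=0}^{\ell-1}(y_{k_j}-y_{k_{j+1}})$. Fix $j$ and group the stages by $m=k_j$. Each stage in a group is at most $m$, and $k_{j+1}\in\{m,m+2^j\}$. Groups with $m>n'$ contribute zero. By \eqref{eq:cover} and \eqref{eq:energy},
\[
\sum_{k\le n'}\|y_{k_j}-y_{k_{j+1}}\|_{D_k}^2
\le\sum_{m\le n',\ 2^j\mid m}\|y_m-y_{m+2^j}\|_{N_m}^2
\le302\sum_{m\le n',\ 2^j\mid m}(J_m-J_{m+2^j})\le302\lambda\|\vartheta\|^2 .
\]
Cauchy--Schwarz over the $\ell\le\log_2(2n)$ scales proves the second bound.

If $q=1$, then $\lambda=1$ and $V_{k+1}=V_k+D_k$. The matrix $X=V_k^{-1/2}D_kV_k^{-1/2}$ lies between $0$ and $2I$, so $X\preceq3\{I-(I+X)^{-1}\}$. Thus $\|y_k\|_{D_k}^2\le3\vartheta^\top(V_k^{-1}-V_{k+1}^{-1})\vartheta$, and the sum telescopes.
\end{proof}

\subsection{The Cost of Near Ties}

Fix a point $e=(i,t)$ of stage $k$, an arm $a\ge1$ and another arm $a'\ge0$. Let $\chi$ indicate that stage $k$ is greedy, $e$ is ordinary, $a\in\Cand_e$ and $a'\in\Cand_e\cup\{0\}$. Define the contrast, its value and its estimation error by
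\[
\gamma=\phi_{e,a}-\phi_{e,a'},\qquad G=\gamma^\top\theta,\qquad W=\gamma^\top(\hat\theta_k-\theta).
\]

\begin{lemma}\label{lem:ties}
If $q=1$ and either family is diffuse, let $\kappa=1/\tau$. If $q\ge2$ and the time family is Gaussian, let $\kappa=(\tau^{-2}+B^2h^{-2})^{1/2}\le C\Lambda$. In both cases,
\[
\EE\big[\chi|G|\one\{|G|\le|W|\}\big]\le C\kappa\,\EE\Big[\chi\big\{W^2+\lambda(1+G^2)\|\gamma\|_{V_k^{-1}}^2\big\}\Big].
\]
\end{lemma}

\begin{proof}
Suppose first that $q\ge2$, and write $\zeta=\zeta_{t,a}$. Let $\mathcal A$ be generated by the vector $\zeta b_a+Z_t$, all ingredients of the environment other than $\zeta$, all perturbations other than $Z_t$, and all the independent copies. The pilot's responses depend on $(\zeta,Z_t)$ only through $\zeta b_a+Z_t$. Hence $\chi$, $V_k$ and the clear points with their arms are $\mathcal A$-measurable. Given $\mathcal A$, the variable $\zeta$ is Gaussian with precision $\tau^{-2}+\|b_a\|^2h^{-2}$, so its density is at most $\kappa$.

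If $q=1$, let $\zeta$ be the intercept at $e$ from the diffuse family, and let $\mathcal A$ be generated by the other ingredients of the environment and the copies. The same conclusions hold because there is no pilot.

Let $b\in\R^{2Kd}$ hold $b_a$ in the block that contains $\zeta$. Given $\mathcal A$, the value $G$ is affine in $\zeta$ with slope $1$. By \eqref{eq:expand} and \eqref{eq:decomp}, $W$ is affine in $\zeta$ with slope
\[
s=-\lambda\gamma^\top V_k^{-1}b+\sum_{f\in\Ob_{k-1}\text{ clear}}(\gamma^\top V_k^{-1}\phi_f)(\phi_f^\top b)\big(\tilde\pi^{-1}\one\{U_f\le\tilde\pi\}-1\big).
\]
Thus $W_0=W-sG$ is $\mathcal A$-measurable. If $|s|\le1/2$, then $|G|\le|W|$ implies $|G|\le2|W_0|$. Consequently
\[
|G|\one\{|G|\le|W|\}\le|G|\one\{|G|\le2|W_0|\}+4s^2|G| .
\]
Given $\mathcal A$, the first term has expectation at most $4\kappa W_0^2$. Also $W_0^2\le2W^2+2s^2G^2$ and $\kappa\ge1$. So the left side of the lemma is at most $C\kappa\,\EE[\chi\{W^2+s^2(1+G^2)\}]$.

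Now condition on $\F$, which determines $\chi$, $G$ and $V_k$. The $U_f$ in $s$ belong to the main regression's copy and are independent of $\F$. Moreover $\phi_f^\top b\in\{0,1\}$, $\|b\|_{V_k^{-1}}^2\le B^2/\lambda$ and $\sum_f\phi_f\phi_f^\top\preceq V_k$. Therefore $\EE[s^2\mid\F]\le(\lambda B^2+\tilde\pi^{-1})\|\gamma\|_{V_k^{-1}}^2$, which completes the proof.
\end{proof}

Suppose $e$ is an ordinary point of a greedy stage and $\Cand_e$ contains a best treatment $a^\star$. The function $\Psi(z)=\max(p_-z,p_+z)$ is increasing and $1$-Lipschitz, and
\[
r_e=\big\{\Psi(\Delta_e(a^\star))-\Psi(\Delta_e(\bar A_e))\big\}+\big\{\Psi(\Delta_e(\bar A_e))-p_e\Delta_e(\bar A_e)\big\}.
\]
The first term is at most the contrast between $a^\star$ and $\bar A_e$, whose estimate is nonpositive. The second is at most $|\Delta_e(\bar A_e)|$ and vanishes when $\Delta_e(\bar A_e)$ and its estimate have the same strict sign. Hence
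\begin{equation}\label{eq:pairs}
r_e\le\sum_{a,a'}\chi|G|\one\{|G|\le|W|\}.
\end{equation}

\subsection{Proof of Theorem~\ref{thm:main}}

Given $\F$, the noise term in \eqref{eq:decomp} is a fixed linear combination of independent variables. By Lemma~\ref{lem:pseudo} and a union bound, it is likely that either $\Theta>B\sqrt\Lambda$ or
\[
|\phi_{e,a}^\top(\hat\theta_k-\theta)|\le|\lambda\phi_{e,a}^\top V_k^{-1}\theta|+\beta\|\phi_{e,a}\|_{V_k^{-1}}
\]
for all greedy stages $k$, points $e$ of stage $k$ and arms $a$. We claim that on the intersection of this event with $E$,
\begin{equation}\label{eq:squares}
\sum_{e\in\Ob_n}r_e^2\le Cnd\Lambda^5\qquad\text{for all }n\le K .
\end{equation}
There are three contributions.
\begin{itemize}
\item By Lemma~\ref{lem:screen}, the pilot makes at most $Cnd\Lambda^4$ requests, each with $r_e^2\le C\Lambda$.
\item At an ordinary greedy point, $r_e\le2\max_{a\in\Cand_e}|\phi_{e,a}^\top(\hat\theta_k-\theta)|$. Greedy mode requires $q\le d$, so $\lambda\le d\Lambda$. By Lemma~\ref{lem:errors}, these points contribute at most $Cnd\Lambda^4$.
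\item In fallback mode, requests by the first screen contribute at most $Cnd\Lambda^4$. A request by screen $\ell\ge2$ has $r_e\le12\cdot2^{-\ell}$, so each such screen contributes at most $Cnd\Lambda^3$. There are $L\le C\Lambda$ screens. Points with no request have $r_e\le3/K$.
\end{itemize}
This proves \eqref{eq:squares}.

\paragraph{Part (i).} Since $|\Ob_n|\le n^2$, Cauchy--Schwarz and \eqref{eq:squares} give $T_n\le Cn^{3/2}d^{1/2}\Lambda^{5/2}$ for all $n$. Apply \eqref{eq:abel}. The same bound holds in expectation, since the failure event adds at most $4B\sqrt\Lambda$ to $\EE T_n$.

\paragraph{Part (ii).} Fix $e$ and an option $(a,p)$ with $p\in\{p_-,p_+\}$. If its regret is positive, it equals either
\[
\max_{a'\ge1,\ a'\ne a}\Psi(\Delta_e(a'))-p\Delta_e(a)\qquad\text{or}\qquad(p_+-p_-)|\Delta_e(a)| .
\]
Condition on all ingredients of the environment except the diffuse intercept of arm $a$ at $e$. Each expression then lies in $(0,\alpha]$ with probability at most $C\alpha$. A union bound over the $2q$ options gives $\Pr(0<r_e\le\alpha)\le Cq\alpha$ for every $\alpha>0$. Since $r_e\le\alpha\one\{0<r_e\le\alpha\}+r_e^2/\alpha$, inequality \eqref{eq:squares} yields
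\[
\EE T_n\le Cq\alpha^2n^2+Cnd\Lambda^5/\alpha+4B\sqrt\Lambda .
\]
The choice $\alpha^3=d\Lambda^5/(qn)$ gives $\EE T_n\le Cq^{1/3}d^{2/3}\Lambda^{10/3}n^{4/3}$. Apply \eqref{eq:abel}.

\paragraph{Part (iii).} The case $q=1$ follows from Theorem~\ref{thm:single}, proved below, so let $q\ge2$. On the intersection of $E$ with the event of Lemma~\ref{lem:crossed}, every stage is greedy and \eqref{eq:pairs} holds at every ordinary point. The pilot's requests and the failure of these events contribute at most $Cnd\Lambda^{9/2}$ to $\EE T_n$.

The right side of \eqref{eq:pairs} is nonnegative, so we may bound its expectation over the whole probability space by Lemma~\ref{lem:ties}. We have $|G|\le4\Theta$ and, by Lemma~\ref{lem:pseudo} and \eqref{eq:decomp},
\[
\EE[W^2\mid\F]\le(\lambda\gamma^\top V_k^{-1}\theta)^2+C\Theta^2\|\gamma\|_{V_k^{-1}}^2 .
\]
At an ordinary point, $\sum_{a,a'}\chi\gamma\gamma^\top\preceq4q\sum_{a\in\Cand_e}\phi_{e,a}\phi_{e,a}^\top$. Lemma~\ref{lem:errors} holds on every sample path. So the ordinary points contribute at most
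\[
C\kappa q\lambda\,(n\Lambda^2+nd\Lambda)\,\EE\Theta^2\le Cq^2nd\Lambda^5 .
\]
Thus $\EE T_n\le Cq^2nd\Lambda^5$, and \eqref{eq:abel} adds a factor of at most $1+\log K\le\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:single}}

Here $\lambda=1$ and $N_{k-1}=V_k-I$, so every stage is greedy. Inequality \eqref{eq:pairs} always holds, with the single pair $(a,a')=(1,0)$ and $\gamma=\phi_e$. The matrices $V_k$ depend only on the contexts. Given the contexts, $G^2$ and each $\eta_f^2$ have expectation at most $C$, by Assumption~\ref{as:exo} and Lemma~\ref{lem:pseudo}. The $\eta_f$ are centered and independent given the environment. Hence \eqref{eq:decomp} and Lemma~\ref{lem:ties} give
\[
\EE r_e\le C\,\EE\big[(\phi_e^\top V_k^{-1}\theta)^2+\|\phi_e\|_{V_k^{-1}}^2\big].
\]
Since $\EE\|\theta^{(n)}\|^2\le Cn$, Lemma~\ref{lem:errors} gives $\EE T_n\le Cnd\log(1+2n)$. Apply \eqref{eq:abel}. \qed

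\section{Proof of Proposition~\ref{prop:adaptive}}\label{app:adaptive}

Number the decision points $s=1,2,\dots$ in order of occurrence. In this appendix, $V_s$ and $\hat\theta_s$ are updated after every decision. Put $m=\min(q,d)$, $\Gamma=d\log(2K)+\log(4/\delta)$ and $\rho_k=\sqrt{mk/\Gamma}$. We may assume $\Gamma\le K$, since $\Regret_K\le4BK$.

\paragraph{Algorithm.} Start with $V_0=I$ and $\hat\theta_0=0$. At decision $s$ of stage $k$, let $\hat\Delta(a)=\phi_{s,a}^\top\hat\theta_{s-1}$. Draw $\bar A_s$ from a distribution $\mu$ on the treatments that maximizes
\[
\rho_k\EE_\mu\hat\Delta(a)+\log\det\Sigma_\mu,\qquad \Sigma_\mu=\EE_\mu x_{s,a}x_{s,a}^\top ,
\]
where $\Sigma_\mu$ acts on the span of the current features. Use $p_+$ if $\hat\Delta(\bar A_s)>0$ and $p_-$ otherwise, and form $Y_s$ by \eqref{eq:pseudo}. Set $V_s=V_{s-1}+\phi_s\phi_s^\top$. Let $\hat\theta_s$ be the projection, in the $V_s$-norm, of $\hat\theta_{s-1}+V_s^{-1}\phi_s(Y_s-\phi_s^\top\hat\theta_{s-1})$ onto the convex set where every block has norm at most $B$.

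\paragraph{Estimation.} Let $z_s=\phi_s^\top(\hat\theta_{s-1}-\theta)$ and $\ell_s=\|\phi_s\|_{V_s^{-1}}^2$, so that $|z_s|\le4B$ and $\ell_s\le1$. The vector $\theta^{(n)}$ is feasible and gives the true differential rewards on $\Ob_n$. For decisions in $\Ob_n$, expanding the square gives
\[
\|\hat\theta_s-\theta^{(n)}\|_{V_s}^2\le\|\hat\theta_{s-1}-\theta^{(n)}\|_{V_{s-1}}^2-z_s^2+2z_s\eta_s+2\ell_s(\eta_s^2+16B^2).
\]
As in Lemma~\ref{lem:pseudo}, $\eta_s$ is centered and $C$-sub-Gaussian given the past, the context, the baseline and $\bar A_s$. Let $\bar z_s$ be the conditional mean of $z_s^2$ just before $\bar A_s$ is drawn. For small enough $c$, the process $\exp(c\sum_sX_s)$ is a supermartingale for each of
\[
X_s=2z_s\eta_s-z_s^2/2,\qquad X_s=\ell_s(\eta_s^2-C),\qquad X_s=\bar z_s-2z_s^2 .
\]
The first uses sub-Gaussianity, the second also uses Jensen's inequality with $\ell_s\le1$, and the third uses $0\le z_s^2\le16B^2$. By Ville's inequality, with probability at least $1-3\delta/4$, all partial sums of these sequences are at most $C\log(4/\delta)$. Also $\sum_{\Ob_n}\ell_s\le2nd\log(1+2n)$ and $\|\theta^{(n)}\|^2\le2nB^2$. Telescoping gives
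\begin{equation}\label{eq:online}
\sum_{\Ob_n}\bar z_s\le Cn\Gamma\qquad\text{for all }n\le K .
\end{equation}

\paragraph{Regret.} The first-order condition for $\mu$ gives $\rho_k\hat\Delta(a)+\|x_{s,a}\|_{\Sigma_\mu^{-1}}^2\le\rho_k\EE_\mu\hat\Delta+m$ for every treatment $a$. By Cauchy--Schwarz,
\[
\Delta_s(a)\le\hat\Delta(a)+\|x_{s,a}\|_{\Sigma_\mu^{-1}}\bar z_s^{1/2}\le\EE_\mu\hat\Delta+m/\rho_k+\rho_k\bar z_s/4 .
\]
The decomposition before \eqref{eq:pairs} gives $r_s\le\max_{a\ge1}\Delta_s(a)-\Delta_s(\bar A_s)+|z_s|$. Therefore
\[
\EE_\mu r_s\le m/\rho_k+\rho_k\bar z_s/4+2\bar z_s^{1/2}\le5m/\rho_k+\rho_k\bar z_s/2 .
\]
Summation by parts and \eqref{eq:online} bound $\sum_s\EE_\mu r_s/k$ by $C\sqrt{mK\Gamma}$. Finally $0\le r_s/k\le4B$, so the same supermartingale argument applies to $X_s=(r_s-2\EE_\mu r_s)/k$. Outside a further event of probability $\delta/4$, it gives $\Regret_K\le C\sqrt{mK\Gamma}+C\log(4/\delta)$. The last term is at most $C\Gamma\le C\sqrt{K\Gamma}$. \qed

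\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

We use two standard facts \citep[Theorem 14.2 and Lemma 15.1]{lattimore2020}. The Bretagnolle--Huber inequality states that $P(A)+Q(A^c)\ge\frac12\exp\{-\mathrm{KL}(P,Q)\}$ for every event $A$. By the chain rule, with $N(0,1)$ errors the divergence between two laws $P,Q$ of the history is half the $P$-expected sum of squared differences between the mean rewards of the actions played.

Write $\mathbf e_j$ for the coordinate vectors. For an integer $m$ specified in each part, let $j(t)\in\{1,\dots,m\}$ be congruent to $t$ modulo $m$.

\paragraph{Part (a).} Take $m=d$, $\alpha=\sqrt{d/K}$, $v_t=0$, and $x_{e,a}=\mathbf e_{j(t)}$ for every treatment. Let the coordinates of the $u_i$ be independent and uniform on $\{-\alpha,\alpha\}$, so that $\|u_i\|\le1$. Flipping one coordinate changes the law of the history by a divergence of at most $2\alpha^2\lceil K/d\rceil\le4$. At each $e$, apply the Bretagnolle--Huber inequality to the two signs of the relevant coordinate and the event $\{p_e\le(p_-+p_+)/2\}$. A probability on the wrong side of the midpoint costs at least $\tilde\pi\alpha/2$. So $\EE r_e\ge c\alpha$, and $\EE\,\Regret_K\ge c\alpha K$.

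\paragraph{Part (b).} Take $m=d-2$, $\alpha=(m/K)^{1/3}$, $x_{e,1}=\mathbf e_1/2$, $x_{e,2}=(\mathbf e_2+\mathbf e_{2+j(t)})/2$ and $b_a=2\mathbf e_a$. Choose the effects so that
\[
\Delta_{(i,t)}(1)=\xi_{i,1},\qquad \Delta_{(i,t)}(2)=\xi_{i,2}+t/K+y_{i,j(t)} .
\]
The $\xi_{i,a}$ are $N(0,1)$ and the $y_{i,j}$ are uniform on $\{0,3\alpha\}$, all independent. The trend $t/K$ is the time effect. Since $K\ge Cd^3$, we have $\alpha<1/8$ and $\alpha\sqrt m\le1$, and the assumptions hold.

Fix $i\le K/2$ and $j\le m$, and condition on all the variables defining the effects except $y_{i,j}$. Suppose that $z_i=\xi_{i,1}-\xi_{i,2}$ lies in $[1/4,1/2]$, which has constant probability. Let $\mathcal T$ consist of the points $(i,t)$ with $j(t)=j$ and $t/K\le z_i-\alpha$. They all belong to $\Ob_K$. Let $\mathcal W\subset\mathcal T$ consist of those with $t/K\ge z_i-2\alpha$. We use three properties.
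\begin{itemize}
\item If $y_{i,j}=0$, arm 2 trails by at least $\alpha$ throughout $\mathcal T$.
\item If $y_{i,j}=3\alpha$, arm 2 leads by at least $\alpha$ throughout $\mathcal W$.
\item $|\mathcal W|\ge c\alpha^{-2}$, because $\alpha K/m=\alpha^{-2}$.
\end{itemize}
The slope of $\Psi$ is at least $p_-$, so selecting an arm that trails by $\alpha$ costs at least $p_-\alpha$.

Let $\nu$ be the expected number of selections of arm 2 in $\mathcal T$ when $y_{i,j}=0$. If $\nu>\alpha^{-2}$, the expected regret on $\mathcal T$ under $y_{i,j}=0$ is at least $p_-/\alpha$. Otherwise, the two laws of the history through the last point of $\mathcal T$ have divergence at most $9/2$. Apply the Bretagnolle--Huber inequality to the event that arm 2 is selected on at least half of $\mathcal W$. The two expected regrets on $\mathcal W$ then sum to at least $c\alpha|\mathcal W|\ge c/\alpha$.

Each pair $(i,j)$ thus contributes at least $c/\alpha$ to $\EE T_K$, on disjoint sets of points. Therefore
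\[
\EE\,\Regret_K\ge\EE T_K/K\ge cm/\alpha=cm^{2/3}K^{1/3}.
\]
The stages are symmetric in $i$ and $t$, so transposing the construction handles a Gaussian time family.

\paragraph{Part (c).} Use the features of part (b) with $m=1$, and take $\alpha=K^{-1/5}$. Let all $\xi_{i,a}$ and $\zeta_{t,a}$ be independent and uniform on $[0,1]$, and set
\[
\Delta_{(i,t)}(1)=1+\xi_{i,1}+\zeta_{t,1},\qquad \Delta_{(i,t)}(2)=\xi_{i,2}+\zeta_{t,2}+t/K+y_{i,1}.
\]
When $y_{i,1}=0$, arm 2 trails by $z_i-t/K+\omega_t$, where $\omega_t=1+\zeta_{t,1}-\zeta_{t,2}\ge0$. Keep $\mathcal T$ as before. Let $\mathcal W$ consist of its points with $t/K\ge z_i-3\alpha/2$ and $\omega_t\le\alpha/2$. The first two properties still hold.

Since $\Pr(\omega_t\le\alpha/2)=\alpha^2/8$, given $z_i\in[1/4,1/2]$ the size of $\mathcal W$ is binomial with mean at least $\alpha^3K/32=\alpha^{-2}/32$. By Chebyshev's inequality, the third property holds with probability at least $1/2$ for large $K$. The argument of part (b) now gives $\EE\,\Regret_K\ge c/\alpha$.

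\paragraph{Part (d).} For $q=1$ we have $r_e=(p_+-p_e)\Delta^++(p_e-p_-)\Delta^-$, where $\Delta^\pm$ are the positive and negative parts of $\Delta=\Delta_e(1)$. Suppose that, given information which determines $p_e$, the law of $\Delta$ is $N(\mu,\sigma^2)$. The conditional regret is then at least
\begin{equation}\label{eq:bayes}
c\,\sigma\one\{|\mu|\le\sigma\}.
\end{equation}

Take $m=d-1$, $x_{e,1}=(\mathbf e_1+\mathbf e_{1+j(t)})/\sqrt2$ and $b_1=\sqrt2\mathbf e_1$. Let all $u_i,v_t$ be independent centered Gaussians with covariance $\operatorname{diag}(1,1/m,\dots,1/m)$. Fix $e=(i,t)$ with $t\ge m^2$. Reveal every coordinate of the effects except coordinate $1+j(t)$ of $u_i$. Also reveal the reward that user $i$ would have had under treatment at each earlier time. The algorithm's history is a function of this information and of independent randomness.

At most $t/m$ of the revealed rewards involve the hidden coordinate. So the conditional variance of $\Delta$ is a nonrandom number with
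\[
\frac1{2m}\ge\sigma^2\ge\frac{1}{2\{m+t/(2m)\}}\ge\frac m{3t}.
\]
The conditional mean $\mu$ is a centered Gaussian with variance $1+1/m-\sigma^2\in[1,2]$. By \eqref{eq:bayes}, $\EE r_e\ge c\sigma^2\ge cm/t$. Stage $k$ has one point for each $t\le k$, so
\[
\EE\,\Regret_K\ge cm\sum_{m^2\le t\le k\le K}\frac1{tk}\ge\frac{cm}2\log^2(K/m^2).
\]
As $K\ge d^3$, the last logarithm is at least $\frac13\log K$.

\paragraph{Part (e).} Let $u_i\sim N((0,10),I_2)$ and $v_t\sim N(0,I_2)$ be independent, and let $x_{e,1}=(1,S_e)/\sqrt2$. Let $(\mu_1,\mu_2)$ be the posterior mean of $u_i+v_t$ just before $e$. Set $S_e=-\mu_1/\mu_2$ if $|\mu_1|\le5\le\mu_2$, and $S_e=0$ otherwise. Each $\mu_j$ has variance at most $2$, so the first case has probability at least $21/25$.

Contexts and actions are functions of past observations and independent randomization. The posterior of $\theta$ is therefore the usual Gaussian one, whatever the algorithm. Its precision is at most $(1+2K)I$, since each stage adds at most $2I$. Also $\|\phi_{e,1}\|^2\ge1$. In the first case, $\Delta_e(1)$ thus has posterior mean zero and posterior variance at least $1/(3K)$. By \eqref{eq:bayes}, $\EE r_e\ge c/\sqrt K$ at every point, and so $\EE\,\Regret_K\ge c\sqrt K$. \qed

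\section{Notation Guide}

\begin{itemize}
\item $e=(i,t)$ and $\Ob_k$: a decision point, and the points of the first $k$ stages.
\item $u_i$, $v_t$, $\theta$: the user effects, the time effects, and their concatenation.
\item $\xi_{i,a}$, $\zeta_{t,a}$, $\tau$: the random intercepts and their scale.
\item $Y_e$, $\eta_e$, $Z_t$: the pseudo-reward, its noise, and the pilot's perturbation.
\item $\Cand_e$, $m_e(a)$, $w$: the arms retained by the pilot, the margin of an arm, and the margin threshold.
\item $V_k$, $N_k$: the regularized Gram matrix of clear points, and the Gram matrix of all retained arms.
\item $r_e$, $T_n$: the regret at one point, and its unweighted sum through stage $n$.
\item $\Lambda$: the logarithmic factor $10\log(4Kdq/\delta)$.
\end{itemize}

\end{document}
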